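# Tracking the Best Expert Privately: Exact Rates and Adaptively Chosen Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi, Raman and Saha gave an $\varepsilon$-differentially private algorithm that competes with every $S$-switch sequence of $N$ experts over $T$ rounds. Its regret is $O(\sqrt{ST\log(NT)}+S\log(NT)/\varepsilon)$ when the losses come from $S$ distributions fixed in advance. We strengthen this theorem in two ways. First, we show that the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{ST\log N}+\frac S\varepsilon\log\Big(N+\frac{\varepsilon T}{S}\Big)\Big\}\Big),$$
and that it stays the same if the shifts are chosen adaptively. Second, we allow any number $D\ge S$ of adaptively chosen shifts. An efficient $(\varepsilon,\delta)$-private algorithm that does not know $D$ has regret
$$\tilde O\Big(\sqrt{ST}+\min\Big\{T,\ \frac D\varepsilon,\ \Big(\frac{SDT}{\varepsilon^2}\Big)^{1/3},\ \frac{\sqrt{ST}}{\varepsilon}\Big\}\Big).$$
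Under pure privacy the rate is $\sqrt{ST}+\min\{T,\,D/\varepsilon+(D^2T/\varepsilon)^{1/3}\}$. Both rates are optimal up to logarithmic factors when $N\ge T/S$. For fully adaptive adversaries and $N\ge (T/S)^2$, we determine the minimax regret up to universal constants.

## 1 Introduction

In prediction with expert advice, a learner picks an expert $J_t\in[N]$ in each of $T$ rounds and then observes a loss vector $\ell_t\in[0,1]^N$. When the environment changes, no single expert need be good throughout. The learner is therefore compared with expert sequences that switch at most $S$ times [HW98]. Its dynamic regret after $n$ rounds is
$$\mathrm{Reg}_S(n)=\sum_{t=1}^n\ell_t(J_t)-\min_{u:\ \mathrm{sw}(u)\le S}\ \sum_{t=1}^n\ell_t(u_t),$$
where $\mathrm{sw}(u)$ is the number of switches of $u\in[N]^n$. If each loss is one person's data, we also want the sequence of plays to be differentially private.

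Asi, Raman and Saha [ARS25] introduced this private problem. Their main result for stochastic adversaries is a bound of $\tilde O(\sqrt{ST}+S/\varepsilon)$. It assumes that the environment shifts no more often than the comparator, and that all shifts are fixed before play begins. For an environment that reacts to the learner, their only bound is $\tilde O(\sqrt{ST}/\varepsilon)$, however rarely the environment reacts.

We remove both assumptions and determine how the cost of privacy grows with the number of reactions.

### 1.1 Our Contributions

Call an adversary *$D$-shifting* if it chooses each round's loss distribution adaptively, and the resulting sequence of mean vectors has at most $D$ constant pieces. The stochastic adversary of [ARS25] is $S$-shifting, and their adaptive adversary is $T$-shifting.

**Shifting stochastic adversaries.** For $D=S\ge2$, we determine the minimax regret under pure privacy up to universal constants (Theorems 3.2 and 3.3). The upper bound allows adaptive shifts, while the lower bound uses shifts fixed in advance. The logarithm of the horizon disappears from the non-private term. In the privacy term it is needed, in the form $\log(\varepsilon T/S)$, even for two experts.

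**Many adaptive shifts.** For general $D\ge S$, define
$$R_{\rm apx}=\sqrt{ST}+\min\Big\{T,\ \frac D\varepsilon,\ \Big(\frac{SDT}{\varepsilon^2}\Big)^{1/3},\ \frac{\sqrt{ST}}{\varepsilon}\Big\},$$
$$R_{\rm pure}=\sqrt{ST}+\min\Big\{T,\ \frac D\varepsilon+\Big(\frac{D^2T}{\varepsilon}\Big)^{1/3}\Big\}.$$
Up to logarithmic factors, we attain these rates under approximate and pure privacy respectively, without knowing $D$ (Theorem 4.5). We prove matching lower bounds for $N\ge T/S$ (Corollary 5.3).

In particular, under approximate privacy the bound $\tilde O(\sqrt{ST}+S/\varepsilon)$ survives $S+\varepsilon\sqrt{ST}$ adaptive shifts. For example, let $S=1$, $\varepsilon=T^{-1/4}$ and $D=T^{1/4}$. Our regret is $\tilde O(\sqrt T)$. The adaptive bound of [ARS25] is $T^{3/4}$, and their stochastic bound with $D$ in place of $S$ would be $T^{5/8}$.

**Adaptive adversaries.** For $D=T$ and $N\ge(T/S)^2$, our bounds match up to universal constants, including the dependence on $N$ and $\delta$ (Corollary 5.4).

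| Adversary | Upper bound in [ARS25] | Lower bound in [ARS25] | Minimax rate (this paper) |
|---|---|---|---|
| Shifting stochastic, $\delta=0$ | $\sqrt{ST\log(NT)}+\frac{S\log(NT)}\varepsilon$ | $\sqrt{ST\log N}+\frac{S\log(N/S)}\varepsilon$ | $\Theta\big(\sqrt{ST\log N}+\frac{S\log(N+\varepsilon T/S)}{\varepsilon}\big)$ |
| $D$-shifting, $N\ge T/S$ | not studied | not studied | $\tilde\Theta(R_{\rm apx})$ and $\tilde\Theta(R_{\rm pure})$ |
| Adaptive, $N\ge(T/S)^2$ | $\frac{\sqrt{ST}\log^{3/2}(NT)}\varepsilon$ (see §5.2) | $\sqrt{ST\log N}+\frac{S}{\varepsilon^2\log^2(T/S)}$ | $\Theta\big(\frac{\sqrt{ST\log(e/\delta)}\,\log N}{\varepsilon}\big)$ |

*Table 1. All rates are capped at $T$, and $\delta\le(S/T)^2$.*

### 1.2 Related Works

**Private prediction with expert advice.** The closest work is [ARS25]. Section 3 refines its scheme of restarting a stationary learner with the sparse vector technique. That learner updates on a doubling schedule, as in [HHM21, AFKT23]. Wu and Wang [WW25] obtained the horizon-free cost $\log N/\varepsilon$ for such a learner when the losses are deterministic.

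For static regret against oblivious adversaries, [AFKT23, AKLT24] save privacy by sampling rarely from multiplicative weights. Li and Ye [LY26] delay such updates with the sparse vector technique. Section 4 also samples rarely. Recently, Asi et al. [AFK+26] obtained static regret $\tilde O(\sqrt T+1/\varepsilon)$. All of these regret analyses assume that the losses do not react to the plays.

For static regret against fully adaptive adversaries, [AFKT23] proved lower bounds by penalizing experts that have already been played. By subsampling the losses, [LY26] improved the bound to $\Omega(\min\{T,\sqrt T/(\varepsilon\log T)\})$. These adversaries may react in every round. Section 5 uses both ideas, but confines the penalties to a few windows that the learner cannot locate. It also uses fingerprinting [BUV14], with the beta prior of [SU17] and the repeated rows of [SU16].

**Non-private tracking.** Fixed Share is due to Herbster and Warmuth [HW98], and its description as exponential weights over paths is due to Vovk [Vov99]. Shifting stochastic environments are studied in [WHL16]. Dyadic blocks are a standard tool for adaptive regret [DGS15]. The last step of Theorem 3.3 is a private version of the familiar trade-off between false alarms and detection delay [Lor71].

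## 2 Preliminaries

Throughout, $N\ge2$, $1\le S\le D\le T$, $0<\varepsilon\le1$ and $0\le\delta<1$. Logarithms are natural, and $\log(1/0)=\infty$. The symbols $O,\Omega,\Theta$ hide universal constants. A tilde also hides powers of $\log(NT)$ and, when $\delta>0$, of $\log(e/\delta)$. The learner knows $T$ and $S$.

### 2.1 Prediction with Expert Advice and Dynamic Regret

In round $t$, the adversary chooses a distribution on $[0,1]^N$, using past plays, past losses and its own coins. Let $\mu_t$ be the mean of this distribution. At the same time, the learner chooses $J_t$. Then $\ell_t$ is drawn from the distribution with fresh randomness and revealed.

A *shift* occurs between rounds $t-1$ and $t$ if $\mu_t\ne\mu_{t-1}$. The adversary is *$D$-shifting* if there are always fewer than $D$ shifts. The expected dynamic regret is $\mathbb E\,\mathrm{Reg}_S(T)$, so the comparator is chosen in hindsight.

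Let $j_t^\star$ be the smallest minimizer of $\mu_t$. The *gap* of expert $j$ is $\Delta_t(j)=\mu_t(j)-\mu_t(j^\star_t)$.

The expected maximum of $N$ independent simple random walks at time $n$ is $\Omega(\min\{n,\sqrt{n\log N}\})$. Apply this standard fact to $S$ intervals of length $\lfloor T/S\rfloor$. If all losses are independent fair bits, every algorithm then has
$$\mathbb E\,\mathrm{Reg}_S(T)=\Omega\big(\min\{T,\sqrt{ST\log N}\}\big).\tag{1}$$

### 2.2 Differential Privacy

A *strategy* is a sequence of maps $f_t:[N]^{t-1}\to[0,1]^N$, giving losses $\ell_t=f_t(J_{1:t-1})$. We use the privacy notion of [AFKT23, ARS25], with the data points absorbed into the strategy.

**Definition 2.1.** An algorithm is $(\varepsilon,\delta)$-private if, for any two strategies that differ in one index $t$, the laws $P,Q$ of $J_{1:T}$ satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. It is $\varepsilon$-private if this holds with $\delta=0$.

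For strategies that differ in $n$ indices, iterating the definition gives
$$P(E)\le e^{n\varepsilon}Q(E)+\delta\,\frac{e^{n\varepsilon}-1}{e^\varepsilon-1},\qquad \mathrm{TV}(P,Q)\le n(\varepsilon+\delta).\tag{2}$$

We use two standard mechanisms [DR14, Sections 3.4 and 3.6].

**Exponential mechanism.** Draw $j\in[N]$ with probability proportional to $e^{-\eta c(j)}$. Changing every score $c(j)$ by at most $1$ changes each probability by a factor of at most $e^{2\eta}$. Also, $\Pr[c(j)>\min c+x/\eta]\le Ne^{-x}$.

**Sparse vector technique.** AboveThreshold with threshold $H$ draws $Z_0\sim\mathrm{Lap}(8/\varepsilon)$ and independent $Z_i\sim\mathrm{Lap}(16/\varepsilon)$. It raises an alarm at the first query $q_i$ with $q_i+Z_i\ge H+Z_0$. Changing every query by at most $2$ changes the probability of any sequence of answers by a factor of at most $e^{\varepsilon/2}$. For $n$ queries, define its *error* as $\nu=|Z_0|+\max_{1\le i\le n}|Z_i|$. Then $\mathbb E\nu=O(\log(2+n)/\varepsilon)$, and $\nu=O(\log(2+nT)/\varepsilon)$ with probability at least $1-1/T$.

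Our privacy proofs reveal the *transcript* of all expert draws and all AboveThreshold answers. A transcript determines the plays. It therefore determines the losses under both neighboring strategies, and these losses agree in all rounds but one. The probability of the transcript is a product, with one factor for each draw and one for each run of AboveThreshold.

## 3 The Exact Rate for Stochastic Adversaries

### 3.1 Stationary Environments

The *doubling rule* works in phases $k=0,1,\dots$ of length $2^k$. It plays expert $1$ in phase $0$. Throughout phase $k+1$, it plays a single expert drawn with probability proportional to $\exp(-\varepsilon L_k(j)/4)$, where $L_k$ is the total loss vector of phase $k$.

The privacy term proved for the analogous rule in [ARS25, Lemma 3.3] grows with the number of phases. The next lemma avoids this by telescoping.

**Lemma 3.1.** If the mean is a fixed vector $\mu$ for $m$ rounds, with gaps $\Delta$, then the doubling rule satisfies
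$$\mathbb E\sum_{t\le m}\Delta(J_t)=O\big(\sqrt{m\log N}+\varepsilon^{-1}\log N\big).$$

*Proof.* Let $\eta=\varepsilon/4$ and $\Phi(x)=\log\sum_je^{-\eta x\Delta(j)}$. For $x\ge0$ we have $0\le\Phi(x)\le\log N$. Fix a completed phase $k$, and put $n=2^k$ and $\zeta_k=\|L_k-n\mu\|_\infty$. Let $p\propto e^{-\eta L_k}$, and write $\mathcal H(p)$ for its entropy.

The identity $\eta\langle p,L_k\rangle-\mathcal H(p)=-\log\sum_je^{-\eta L_k(j)}$ gives
$$\eta n\langle p,\Delta\rangle-\mathcal H(p)\le-\Phi(n)+2\eta\zeta_k.$$
The Gibbs variational inequality gives $\mathcal H(p)\le\frac{\eta n}2\langle p,\Delta\rangle+\Phi(n/2)$. Combining the two,
$$2n\langle p,\Delta\rangle\le\frac4\eta\big(\Phi(n/2)-\Phi(n)\big)+8\zeta_k.$$
The left side bounds the conditional expected total gap of phase $k+1$. Summed over $k$, the first term on the right is at most $4\log N/\eta$. Hoeffding's lemma for martingales gives $\mathbb E\zeta_k\le\sqrt{2^k\log(2N)/2}$, and these terms sum to $O(\sqrt{m\log N})$. Phase $0$ costs at most $1$. ∎

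### 3.2 Shifting Environments

We change the restart scheme of [ARS25] in three ways. We cap the length of an epoch, which lets us tolerate a constant probability of false alarm. We test only once every $\lceil1/\varepsilon\rceil$ rounds. Finally, the test charges the comparator for its switches, so that the test's error is paid only once per epoch.

Put
$$m=\lceil T/S\rceil,\qquad \rho=\sqrt{8m\log(16N)},\qquad U=\sqrt{m\log N}+\frac{\log(N+\varepsilon m)}\varepsilon,$$
and let $C_1$ be a sufficiently large universal constant.

**Algorithm 1.** Repeat the following *epoch* until round $T$. Let $t_0$ denote its first round.

1. Start a fresh doubling rule, which chooses the plays, and a fresh AboveThreshold with threshold $C_1U$.
2. After every $\lceil1/\varepsilon\rceil$-th round $t$ of the epoch, submit the query
$$q_t=\max_{u_{t_0},\dots,u_t}\Big\{\sum_{i=t_0}^t\big(\ell_i(J_i)-\ell_i(u_i)\big)-\rho\,\mathrm{sw}(u)\Big\}.$$
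3. End the epoch at an alarm or after $m$ rounds, whichever comes first.

Dynamic programming maintains $q_t$ in time $O(N)$ per round.

**Theorem 3.2 (Upper bound).** Algorithm 1 is $\varepsilon$-private. Against every $S$-shifting adversary,
$$\mathbb E\,\mathrm{Reg}_S(T)=O\Big(\sqrt{ST\log N}+\frac S\varepsilon\log\Big(N+\frac{\varepsilon T}S\Big)\Big).$$

*Proof.* Fix a transcript. The changed loss enters at most one draw. It also enters the queries of at most one AboveThreshold, changing each by at most $2$. Each of these two factors changes by at most $e^{\varepsilon/2}$, which proves privacy.

Call an alarm *false* if the mean has been constant since its epoch began. We claim that, given the past, an epoch ends in a false alarm with probability at most $1/2$.

Condition on the past and on the epoch's first mean $\mu$. Consider a modified game in which the doubling rule runs for all $m$ rounds. In it, the adversary repeats its last distribution from the moment it would shift or the epoch would end. A false alarm in the real game is an alarm in the modified game.

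In the modified game, each
$$M_t(j)=\sum_{i=t_0}^t\big((\ell_i-\mu)(J_i)-(\ell_i-\mu)(j)\big)$$
is a martingale whose increments have conditional range at most $2$. By the maximal Azuma–Hoeffding inequality, $\max_{t,j}|M_t(j)|\le\rho/2$ except with probability $2Ne^{-\rho^2/(8m)}=1/8$. On this event, a path with $k$ switches collects noise at most $(k+1)\rho$. Hence every query is at most $\rho+\sum_i\Delta(J_i)$.

By Lemma 3.1 and Markov's inequality, $\sum_i\Delta(J_i)+\nu=O(U)$ except with probability $1/4$. Here $\nu$ is the error for the at most $\varepsilon m$ possible queries of an epoch. For large $C_1$, the two events together exclude an alarm. This proves the claim.

Let $W$ be the number of epochs. At most $S$ epochs have length $m$, at most $S-1$ contain a shift, and one ends at round $T$. All others end in a false alarm. Thus $\mathbb EW\le2S+\mathbb EW/2$, and $\mathbb EW\le4S$.

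The statistic $q_t$ starts from $0$ and increases by at most $1$ per round. Its final value in epoch $e$ is therefore at most $C_1U+\nu_e+\lceil1/\varepsilon\rceil$. Splitting the comparator among the epochs gives
$$\mathrm{Reg}_S(T)\le\rho S+\sum_{e\le W}\big(C_1U+\nu_e+\lceil1/\varepsilon\rceil\big).$$
The error $\nu_e$ is independent of whether epoch $e$ starts. So the expectation is $O(SU)$. ∎

**Theorem 3.3 (Lower bound).** Let $S\ge2$. For every $\varepsilon$-private algorithm, there is an adversary with at most $S$ distributions, all fixed in advance together with the shift times, such that
$$\mathbb E\,\mathrm{Reg}_S(T)=\Omega\Big(\min\Big\{T,\ \sqrt{ST\log N}+\frac S\varepsilon\log\Big(N+\frac{\varepsilon T}S\Big)\Big\}\Big).$$

*Proof.* By (1), it suffices to treat the privacy term. Use $k=\lfloor S/2\rfloor$ segments of length $n=\lfloor T/k\rfloor\ge T/S$, and repeat the last loss in any remaining rounds. Let $v^j$ be the loss vector that is $0$ at $j$ and $1$ elsewhere. Each segment will consist of at most two runs of such vectors, so the best comparator has loss $0$. We fix the segments in order, using the better of two constructions.

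*Selection.* Let $w=\min\{n,\lceil\log N/(2\varepsilon)\rceil\}$. If the segment had zero losses, some expert $j$ would be played at most $w/N$ times in expectation in its first $w$ rounds. Use $v^j$ throughout the segment instead. The first $w$ plays depend on only $w-1$ changed losses, and $e^{\varepsilon(w-1)}\le\sqrt N$. By (2), $j$ is played at most $w/\sqrt N$ times in expectation in these rounds. The expected loss is therefore at least $w/4$.

*Detection.* Suppose $\varepsilon n\ge2$, and try $v^1$ throughout the segment. If the expected loss is at least $\frac14\sqrt{n/\varepsilon}$, it is at least $\log(\varepsilon n)/(4\varepsilon)$ and we keep this choice.

Otherwise, put $w=\lceil\log(\varepsilon n)/(2\varepsilon)\rceil\le n$. The segment contains at least $n/(2w)$ disjoint windows of length $w$. In one of them, expert $2$ is played at most $w/(2\sqrt{\varepsilon n})$ times in expectation. Change the loss to $v^2$ from the start of that window. Since $e^{\varepsilon(w-1)}\le\sqrt{\varepsilon n}$, expert $2$ is now played there at most $w/2$ times in expectation. The expected loss is at least $w/2$.

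Each segment thus costs $\Omega(\min\{n,\log(N+\varepsilon n)/\varepsilon\})$. Summing over the segments proves the theorem. ∎

## 4 Upper Bounds for Many Adaptive Shifts

Restarting after each of $D$ shifts costs $\sqrt{DT}$. To keep the non-private term at $\sqrt{ST}$, the learner must retain information across shifts. We run Fixed Share in secret and reveal one sample from it every $w$ rounds. Between samples, a local procedure replaces the current expert whenever it is clearly worse than another.

The choice of $w$ balances two costs:
$$\Pi(w)=\frac1\varepsilon\min\Big\{\frac Tw,\ \sqrt{\frac{ST\log(e/\delta)}w}\Big\},\qquad \tau(w)=\min\Big\{w,\ \sqrt w+\frac1\varepsilon\Big\}.$$
The first is the total cost of making the samples private. The second is the damage that one shift can cause.

### 4.1 A Fixed Window Length

Fix an integer $1\le w\le T/S$. Define
$$K=\Big\lceil\frac T{Sw}\Big\rceil,\qquad \alpha=\frac{S^2}{2T^2},\qquad h=\lfloor\log_2w\rfloor+1,\qquad \Gamma=\log(2eNT^2),$$
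$$\gamma_n=2\sqrt{n\Gamma}+\frac{4h\Gamma}\varepsilon,\qquad \kappa=\min\Big\{w,\ 1+2\sum_{i=0}^{h-1}\gamma_{2^i}\Big\},$$
$$\eta=\min\Big\{\sqrt{\frac ST},\ \frac1{4\kappa},\ \frac{\varepsilon}{8\sqrt{K\min\{K,\log(e/\delta)\}}}\Big\}.$$
Note that $\min\{w,\sqrt{w\Gamma}\}\le\kappa=O(\Gamma^3\tau(w))$.

Divide time into *windows* of $w$ rounds, and let $t_b$ be the first round of window $b$. Number the rounds of a window by $1,\dots,w$. Its *blocks* are the intervals $\{(k-1)2^i+1,\dots,k2^i\}\subseteq[w]$.

**Algorithm 2.**

1. Start with $p_1$ uniform, and update
$$p_{t+1}(j)=(1-\alpha)\frac{p_t(j)e^{-\eta\ell_t(j)}}{\sum_ip_t(i)e^{-\eta\ell_t(i)}}+\frac\alpha N.$$
Reset this distribution to uniform after every $K$ windows.
2. At the start of window $b$, draw $I_b\sim p_{t_b}$ and make it the *incumbent*. In every round, play the incumbent.
3. Whenever a block $Q$ ends, replace the incumbent $I$ by an expert $j$ drawn with probability proportional to
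$$\exp\Big(-\frac\varepsilon{4h}\Big(\sum_{t\in Q}\ell_t(j)-\gamma_{|Q|}\mathbf 1\{j=I\}\Big)\Big).$$
Process blocks that end together in order of length.

**Theorem 4.1.** Algorithm 2 is $(\varepsilon,\delta)$-private. Against every $D$-shifting adversary, with probability $1-O(1/T)$,
$$\max_{n\le T}\mathrm{Reg}_S(n)=O\Big(\Gamma^4\big(\sqrt{ST}+\Pi(w)+D\tau(w)\mathbf 1\{w>1\}\big)\Big).$$
For $w=1$, we also have $\mathbb E\,\mathrm{Reg}_S(T)=O(\Pi(1)\log(NT/S))$.

The proof uses three lemmas. The first is the usual Fixed Share bound. Put $\Lambda=\log(eN/\alpha)\le\Gamma$.

**Lemma 4.2.** For all losses, all $n\le T$ and all $u\in[N]^n$,
$$\sum_{t\le n}\big(\langle p_t,\ell_t\rangle-\ell_t(u_t)\big)\le\frac{(\mathrm{sw}(u)+S)\Lambda}\eta+\frac{\eta T}8.$$

*Proof.* Between resets, $p_t$ is the time-$t$ marginal of exponential weights over paths. The prior starts uniformly and, with probability $\alpha$ at each step, redraws the expert uniformly. A path of length $n'$ with $k$ switches has prior mass $\pi\ge N^{-1}(\alpha/N)^ke^{-2\alpha n'}$. Exponential weights has regret at most $\log(1/\pi)/\eta+\eta n'/8$ against this path. Sum over the at most $S$ runs between resets, and use $2\alpha T\le S$. ∎

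For each window, define
$$Y_b=\min\{w\Delta_{t_b}(I_b),\kappa\},\qquad A_b=\sum_jp_{t_b}(j)\min\{w\Delta_{t_b}(j),\kappa\}.$$
The adversary chooses $\mu_{t_b}$ without seeing $I_b$. Hence $A_b$ is the conditional mean of $Y_b$ given the past and $\mu_{t_b}$.

Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** For every interval $Q$ and expert $j$, $\big|\sum_{t\in Q}(\ell_t-\mu_t)(j)\big|\le\sqrt{|Q|\Gamma}$.
- **(G2)** Every draw in Step 3 has score within $4h\Gamma/\varepsilon$ of the minimum.
- **(G3)** All partial sums of each of $(\ell_t-\mu_t)(J_t)$, $(\ell_t-\mu_t)(j^\star_t)$ and $\langle p_t,\ell_t-\mu_t\rangle$ are at most $\sqrt{T\Gamma}$ in absolute value.
- **(G4)** For every $k$, $\sum_{b\le k}Y_b\le(1+\eta\kappa)\sum_{b\le k}A_b+\Gamma/\eta$.

Then $\Pr[\mathcal G]=1-O(1/T)$. Indeed, (G1) and (G3) follow from the Azuma–Hoeffding inequality, and (G2) follows from a union bound over at most $2T$ draws. For (G4), the inequality $e^x\le1+x+x^2$ on $[0,1]$ shows that $\exp\big(\eta\sum_{b\le k}(Y_b-(1+\eta\kappa)A_b)\big)$ is a supermartingale. Ville's inequality then applies.

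The second lemma shows that, in a window without shifts, the local procedure does no harm and caps the total gap at $\kappa$.

**Lemma 4.3.** On $\mathcal G$, if window $b$ contains $k$ shifts, then the sum of $\Delta_t(J_t)$ over the window is at most $Y_b+2kh\kappa$.

*Proof.* Call a block *clean* if the mean is constant on it. Suppose a clean block of length $n$, with gaps $\Delta$, changes the incumbent from $I$ to $I'$. We claim that
$$\Delta(I')\le\Delta(I)\qquad\text{and}\qquad\Delta(I')\le2\gamma_n/n.\tag{3}$$
If $I'\ne I$, comparing their scores through (G1) and (G2) gives
$$n\Delta(I')\le n\Delta(I)-\gamma_n+2\sqrt{n\Gamma}+4h\Gamma/\varepsilon=n\Delta(I).$$
Comparing $I'$ with an expert of gap zero gives $n\Delta(I')\le\gamma_n+2\sqrt{n\Gamma}+4h\Gamma/\varepsilon=2\gamma_n$. This proves (3).

Cut the window at every shift and at the end of every block that is not clean. A shift lies inside at most $h-1$ blocks, so we obtain at most $1+kh$ stretches. Any update made between two rounds of one stretch uses a clean block with that stretch's mean. By (3), the gap does not increase along a stretch.

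If a stretch has more than $2^i$ rounds, then a block of length $2^i$ ends within its first $2^i$ rounds, and this block is clean. So rounds $2^i+1,\dots,2^{i+1}$ of the stretch have total gap at most $2\gamma_{2^i}$. A stretch also has at most $w$ rounds. Each stretch therefore has total gap at most $\kappa$.

If $k=0$, there is a single stretch and it starts with $I_b$, so the total is at most $Y_b$. If $k\ge1$, the total is at most $(1+kh)\kappa\le2kh\kappa$. ∎

We cannot afford an additive loss of $\kappa$ in every window. The third lemma shows that the capped gap is within a factor $1+O(\eta\kappa)$ of the gap of Fixed Share itself.

**Lemma 4.4.** On $\mathcal G$, every complete window $b$ without a shift satisfies
$$A_b\le(1+8\eta\kappa)\sum_{t=t_b}^{t_b+w-1}\langle p_t,\Delta_t\rangle+\alpha w^2.$$

*Proof.* Let $\Delta$ be the gap vector of the window and $\mu^\star$ its smallest mean. Let $u$ be a random path with $u_{t_b}\sim p_{t_b}$, redrawn uniformly with probability $\alpha$ at each step. For $t$ in the window,
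$$p_t(j)=\frac{\mathbb E_u[\mathbf 1\{u_t=j\}V_t(u)]}{\mathbb E_u[V_t(u)]},\qquad V_t(u)=\exp\Big(-\eta\sum_{i=t_b}^{t-1}\big(\ell_i(u_i)-\mu^\star\big)\Big).$$
By (G1) and the boundedness of the losses, each expert's noise on any subinterval of the window is at most $\kappa$ in absolute value. Gaps are nonnegative, so a path with $k$ redraws has $V_t(u)\le e^{(k+1)\eta\kappa}$. Since $\alpha w\le1/2$ and $\eta\kappa\le1/4$,
$$\mathbb E_uV_t(u)\le e^{\eta\kappa}\big(1+\alpha(e^{\eta\kappa}-1)\big)^w\le e^{2\eta\kappa}.$$
In the numerator, keep only the path that stays at $j$. Whenever $(t-t_b)\Delta(j)\le\kappa$, this path has $V_t\ge e^{-2\eta\kappa}$, and so
$$p_t(j)\ge(1-\alpha w)e^{-4\eta\kappa}p_{t_b}(j).$$
The gaps of $j$ over these rounds add up to at least $\min\{w\Delta(j),\kappa\}$. Summing over $j$ gives $(1-\alpha w)A_b\le e^{4\eta\kappa}\sum_t\langle p_t,\Delta\rangle$. Finally, use $A_b\le w$ and $e^{4\eta\kappa}\le1+8\eta\kappa$. ∎

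*Proof of Theorem 4.1.* We begin with privacy. The changed loss lies in at most $h$ blocks. Step 3 therefore contributes at most $\varepsilon/2$ to the log-likelihood ratio of a transcript.

Until the next reset, the changed loss multiplies each path weight by a factor in $[e^{-\eta},e^\eta]$. So it affects at most $K$ draws in Step 2, and each has log-ratio in $[-2\eta,2\eta]$. If $K\le\log(e/\delta)$, these add up to at most $2\eta K\le\varepsilon/2$.

Otherwise, note that a log-ratio in $[-2\eta,2\eta]$ has conditional mean at most $2\eta^2$, by Hoeffding's lemma. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the sum is at most
$$2K\eta^2+\eta\sqrt{8K\log(1/\delta)}\le\varepsilon/2.$$
In both cases, the total log-ratio exceeds $\varepsilon$ with probability at most $\delta$. This implies $(\varepsilon,\delta)$-privacy.

For the regret, the definition of $\eta$ gives
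$$S/\eta=O\big(\sqrt{ST}+S\kappa+\Pi(w)\big),\qquad \eta T\le\sqrt{ST}.\tag{4}$$
If $w=1$, then $\kappa=1$, $J_t\sim p_t$ and $\Pi(1)\ge\sqrt{ST}$. The terms $\ell_t(J_t)-\langle p_t,\ell_t\rangle$ are bounded martingale differences. Both claims follow from Lemma 4.2, (4) and the Azuma–Hoeffding inequality.

Now let $w>1$. Assume $\mathcal G$, fix $n\le T$, and put $F=\sum_{t\le n}\langle p_t,\Delta_t\rangle$. Among the windows that start by round $n$, at most $D$ contain a shift or are incomplete at round $n$. For these we use $A_b\le\kappa$, and for the others we use Lemma 4.4. Since $\alpha wT\le S$,
$$\sum_bA_b\le(1+8\eta\kappa)F+D\kappa+S.$$
Lemma 4.3 and (G4) now give
$$\sum_{t\le n}\Delta_t(J_t)-F\le11\eta\kappa F+O(Dh\kappa+\Gamma/\eta).\tag{5}$$

We apply Lemma 4.2 twice. First take the path $(j_t^\star)$, which has fewer than $D$ switches. Together with (G3), this gives
$$F\le2D\Gamma/\eta+\eta T/8+2\sqrt{T\Gamma}.$$
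The factor $\eta$ in (5) cancels the factor $1/\eta$ here. Using (G3) again, and $\sqrt{T\Gamma}\le\eta T+\Gamma/\eta$, we get
$$\sum_{t\le n}\big(\ell_t(J_t)-\langle p_t,\ell_t\rangle\big)=O\big(D\Gamma\kappa+\eta T+\Gamma/\eta\big).$$
Second, apply Lemma 4.2 to the best path with at most $S$ switches. This yields
$$\mathrm{Reg}_S(n)=O(S\Gamma/\eta+\eta T+D\Gamma\kappa).$$
The theorem follows from (4) and $\kappa=O(\Gamma^3\tau(w))$. ∎

### 4.2 An Unknown Number of Shifts

**Theorem 4.5 (Upper bound for $D$-shifting adversaries).** There is an efficient $(\varepsilon,\delta)$-private algorithm, not depending on $D$, with the following guarantee for every $D\ge S$. Against every $D$-shifting adversary, its expected dynamic regret is $\tilde O(R_{\rm apx})$ if $\delta>0$, and $\tilde O(R_{\rm pure})$ if $\delta=0$.

*Proof.* Let $w$ run through the powers of two in $[1,T/S]$ in decreasing order. Stage $w$ runs a fresh copy of Algorithm 2 with horizon $T$ and privacy parameters $(\varepsilon/2,\delta)$. After each round, it submits the $S$-switch regret incurred within the stage to AboveThreshold, with threshold
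$$H(w)=C_2\Gamma^4\big(\sqrt{ST}+\Pi(w)\big).$$
Here $C_2$ is a large constant. An alarm starts the next stage, and stage $w=1$ is never stopped. Dynamic programming computes the query in time $O(NS)$ per round.

The changed loss lies in one stage. That stage's AboveThreshold adds at most $\varepsilon/2$ to the log-ratio of the transcript. The bound on its draws in Theorem 4.1 remains valid when the stage stops early. So the algorithm is $(\varepsilon,\delta)$-private.

Let $w^\star$ be the largest available window length with $D\tau(w^\star)\le\sqrt{ST}+\Pi(w^\star)$, or $1$ if there is none. Since $\Pi(w)\ge1/\varepsilon$, all AboveThreshold errors are at most $H(w)/4$ with probability $1-O(\Gamma/T)$. By Theorem 4.1, with probability $1-O(1/T)$ stage $w^\star$, if reached, has regret at most $H(w^\star)/2$ throughout.

On these events, stage $w^\star$ is never stopped. Each earlier stage has regret $O(H(w))=O(H(w^\star))$. The total regret is at most the sum of the stage regrets, so its expectation is $O(\Gamma H(w^\star))$.

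Now take any integer $1\le w\le T/S$. If $w<2w^\star$, then $\Pi(w^\star)\le2\Pi(w)$. Otherwise $2w^\star$ is available and violates the inequality defining $w^\star$, so
$$\Pi(w^\star)\le2\Pi(2w^\star)\le2D\tau(2w^\star)\le2D\tau(w).$$
Hence, for every such $w$,
$$\mathbb E\,\mathrm{Reg}_S(T)=O\Big(\Gamma^5\big(\sqrt{ST}+\Pi(w)+D\tau(w)\mathbf 1\{w>1\}\big)\Big).$$

It remains to choose $w$; the bound $T$ is trivial. For $\delta>0$, put $P=\sqrt{ST}/\varepsilon$, so that $\Pi(w)=\tilde O(P/\sqrt w)$.

- The choice $w=1$ gives $\tilde O(P)$.
- The choice $w=\lfloor\min\{\varepsilon^{-2},T/S\}\rfloor$ gives $\tilde O(\sqrt{ST}+D/\varepsilon)$.
- If $(DP^2)^{1/3}\le\min\{P,T\}$, then $w=\lfloor(P/D)^{2/3}\rfloor$ lies in $[1,T/D]$ and gives $\tilde O(\sqrt{ST}+(DP^2)^{1/3})$.

Together these give $\tilde O(R_{\rm apx})$. For $\delta=0$, we have $\Pi(w)=T/(\varepsilon w)$, and $w=\lfloor\min\{(T/(D\varepsilon))^{2/3},T/S\}\rfloor$ gives $\tilde O(R_{\rm pure})$. ∎

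## 5 Lower Bounds for Adaptive Shifts

### 5.1 A Lower Bound for Every Window Length

**Theorem 5.1.** Suppose $N\ge T/S$, $D\ge\max\{S,4\}$ and $\delta\le(S/T)^2$. Put $\lambda=\log(eNS/T)$. For every $(\varepsilon,\delta)$-private algorithm and every real $1\le w\le T/D$, some $D$-shifting adversary forces
$$\mathbb E\,\mathrm{Reg}_S(T)=\Omega\big(\min\{\lambda\Pi(w),\ D\tau(w)\}\big).$$

The adversary gives the experts slightly different qualities. A private learner cannot keep finding new good experts, so it can profit only by reusing old ones. The adversary penalizes old experts in a few hidden windows, by just enough to cancel that profit.

We first bound what new experts can earn. Fix integers $1\le B\le m$, and suppose $\delta\le\min\{m^{-2},1/e\}$. Put
$$L=\min\{B,\log(1/\delta)\},\qquad k=\big\lceil\lambda\sqrt{B/L}\big\rceil,\qquad c_0=2^{-16}.$$
Draw $\theta\in[-1,1]^N$ with independent coordinates of density proportional to $(1-z^2)^{\lambda-1}$. Given $\theta$, draw rows $X_1,\dots,X_k\in\{\pm1\}^N$ with independent entries and $\mathbb E[X_r\mid\theta]=\theta$. Let $v=\frac1k\sum_rX_r$.

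In each of $m$ consecutive rounds, independently, let $x_t$ be a uniformly chosen row with probability $a$, and $0$ otherwise.

**Lemma 5.2.** Suppose that in these rounds $\ell_t$ is a function of $x_t$, the past plays, and auxiliary coins independent of the above construction. Suppose that earlier losses depend only on the plays and the auxiliary coins. Let $g\in[0,1]^N$, with $\|g\|_1\le B$, be a function of the plays up to the end of these rounds. If the algorithm is $(\varepsilon,\delta)$-private and
$$am\le c_0\min\{m,\ \lambda\sqrt{BL}/\varepsilon\},$$
then $\mathbb E\langle g,v\rangle\le B/32$.

*Proof.* Later losses do not affect $g$, so set them to zero. Put $A_r=\langle g,X_r-\theta\rangle$. Conjugacy of the beta prior gives $\mathbb E[\theta\mid X]=\frac k{k+2\lambda}v$, and $g$ is independent of $\theta$ given $X$. Hence
$$\mathbb E\langle g,v\rangle=\Big(1+\frac k{2\lambda}\Big)\frac1k\sum_{r=1}^k\mathbb EA_r,\qquad\text{where }\ 1+\frac k{2\lambda}\le2\sqrt{B/L}.\tag{6}$$

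Fix $r$, and condition on which rounds use which row. Say row $r$ is used $n$ times. Let $P$ be the law of $(\theta,X,J_{1:T})$. Let $Q$ be its law when the adversary uses the all-ones vector in place of $X_r$.

Fix $\theta$, $X$ and the auxiliary coins, apply (2), and average. This gives $P(E)\le e^{n\varepsilon}Q(E)+\delta_n$ for all $E$, where $\delta_n=\delta(e^{n\varepsilon}-1)/(e^\varepsilon-1)$. The measure $P_0=\min\{P,e^{n\varepsilon}Q\}$ therefore has mass $z\ge1-\delta_n$.

Under $Q$, the row $X_r$ is independent of $g$ given $\theta$. Since $\|g\|_2^2\le B$, Hoeffding's lemma gives $\mathbb E_Qe^{sA_r}\le e^{s^2B/2}$ for $s>0$. By Jensen's inequality and $z\log(1/z)\le1-z$,
$$s\int A_r\,dP_0\le z\log\Big(\frac1z\int e^{sA_r}dP_0\Big)\le n\varepsilon+\frac{s^2B}2+\delta_n.$$
The outer inequality is trivial if $z=0$. As $A_r\le2B$, we conclude that
$$\mathbb E_PA_r\le\frac{n\varepsilon+\delta_n}s+\frac{sB}2+2B\delta_n.\tag{7}$$

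Now average over $n\sim\mathrm{Bin}(m,a/k)$. Its mean $\bar n=am/k$ satisfies $\bar n\varepsilon\le c_0L$. Also $\mathbb Ee^{n\varepsilon}\le e^{\bar n(e^\varepsilon-1)}$. Using $e^x-1\le xe^x$ and $e^\varepsilon-1\le2\varepsilon$,
$$\mathbb E\delta_n\le\delta\bar ne^{2c_0L}\le\bar n\sqrt\delta\le\frac{c_0}k\le c_0\min\{L,\sqrt{L/B}\}.$$
With $s=2\sqrt{c_0L/B}$, inequality (7) gives $\mathbb EA_r\le4\sqrt{c_0BL}$. By (6), $\mathbb E\langle g,v\rangle\le8\sqrt{c_0}\,B=B/32$. ∎

*Proof of Theorem 5.1.* If $T/S<2^{15}$, the claim follows from (1), because $D\tau(w)\le T$. Otherwise let $m_0=\lfloor2^{-15}T/S\rfloor$. Replace $w$ by $\min\{\lfloor w\rfloor,m_0\}$, which changes $\Pi(w)$ and $\tau(w)$ by constant factors only. Put
$$S'=\min\{S,\lfloor D/4\rfloor\},\quad B=\lfloor m_0/w\rfloor,\quad m=Bw,\quad d=\min\{B,\lfloor D/(4S')\rfloor\}.$$
Then $\delta\le\min\{m^{-2},1/e\}$. With $L$ as above, define $a$ and $\beta$ by
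$$am=c_0\min\{\lambda\sqrt{BL}/\varepsilon,\ d\tau(w)\},\qquad \beta=aB/d.$$
Since $d\tau(w)\le m$, the condition of Lemma 5.2 holds. Moreover, $\beta w\le c_0\tau(w)$, and in particular $\beta\le c_0$.

*The adversary.* There are $S'$ segments of $m$ rounds, followed by zero losses. Each segment consists of $B$ windows of $w$ rounds and uses fresh randomness, as follows.

Draw $X$, $v$ and $(x_t)$ as above, and *mark* a uniformly random set of $d$ windows. Let the $y_t$ be independent uniform signs, except that in a marked window each is overwritten by $+1$ with probability $\beta$. Call an expert *old* if it was played in an earlier window of the segment. Set
$$\ell_t(j)=\tfrac12-\tfrac14G_t(j),\qquad G_t(j)=x_t(j)-y_t\mathbf 1\{j\text{ is old}\}.$$
We call $G_t(j)$ the gain of $j$. Given $X$ and the marks, the mean changes only at the boundaries of segments and of marked windows. It has at most $S'(2d+1)+1\le D$ pieces, so the adversary is $D$-shifting.

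We now analyze one segment.

*The marks are hard to locate.* Add or remove one mark, with the others fixed. We bound the resulting change in the law of the plays in two ways.

By Pinsker's inequality, the law of the window's signs moves by at most $\beta\sqrt w$ in total variation. Alternatively, couple all of the adversary's coins. The two strategies then differ in at most $\beta w$ rounds in expectation, and (2) gives the bound $\beta w(\varepsilon+\delta)$. The first bound is at most $2c_0$ if $\sqrt w\ge1/\varepsilon$. The second is at most $3c_0$ otherwise.

A uniform $d$-set can be turned into a uniform $d$-set containing a given window $b$ by at most one swap. Let $O_b\in[0,w]$ count the plays of old experts in window $b$. It follows that
$$\mathbb E[O_b\mid b\text{ is marked}]\ge\mathbb EO_b-6c_0w\ge\mathbb EO_b-w/32.\tag{8}$$

*The learner's gain.* Let $g_j$ be $1/w$ times the number of plays of $j$ in the segment while $j$ is not old. These plays lie in a single window. So $g\in[0,1]^N$ and $\|g\|_1\le B$. Given $X$, the vector $x_t$ is independent of $J_t$. Using $v\le1$ and Lemma 5.2,
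$$\mathbb E\sum_tx_t(J_t)=a\,\mathbb E\sum_tv(J_t)\le aw\,\mathbb E\langle g,v\rangle+a\sum_b\mathbb EO_b\le\frac{am}{32}+a\sum_b\mathbb EO_b.$$
By (8), the learner's expected penalty is
$$\beta\cdot\frac dB\sum_b\mathbb E[O_b\mid b\text{ is marked}]\ge a\sum_b\mathbb EO_b-\frac{am}{32}.$$
Its expected gain is therefore at most $am/16$.

*The comparator's gain.* Let $\mathcal V=\{j:v(j)\ge1/4\}$. On $[1/2,3/4]$, the density of $\theta_j$ is at least $\frac12(7/16)^{\lambda-1}$. Hence $\Pr[\theta_j\ge1/2]\ge e^{1-\lambda}/8$. Given $\theta_j\ge1/2$, the variable $v(j)\le1$ has mean at least $1/2$, so $j\in\mathcal V$ with probability at least $1/3$. Thus $|\mathcal V|$ is binomial with mean at least
$$Ne^{1-\lambda}/24=T/(24S)\ge2^{10}m.$$
By Chebyshev's inequality, $|\mathcal V|\ge2^9m$ except with probability $2^{-8}$.

Choose the comparator uniformly from $\mathcal V$, independently of the game given $X$; if $\mathcal V$ is empty, choose expert $1$. At most $m$ experts are ever old, and $\beta dw=am$. So the comparator's expected gain given $X$ is at least $am(1/4-2^{-9})$ when $|\mathcal V|\ge2^9m$. It is always at least $-2am$. Its overall expected gain is at least $am/8$.

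*Conclusion.* Each segment contributes expected regret at least $am/64$, and the comparator switches fewer than $S$ times. We have $S'=\Theta(S)$ and $S'B=\Theta(T/w)$. Hence $S'\sqrt{BL}/\varepsilon=\Theta(\Pi(w))$. Since $T/w\ge D$, also $S'd=\Omega(D)$. The total $S'am/64$ has the claimed order. ∎

### 5.2 Minimax Rates

**Corollary 5.3.** Under the assumptions of Theorem 5.1, the minimax expected dynamic regret against $D$-shifting adversaries is $\Omega(R_{\rm apx})$. For $\delta=0$, it is $\Omega(R_{\rm pure})$. Thus Theorem 4.5 is optimal up to logarithmic factors.

*Proof.* The term $\sqrt{ST}$ comes from (1). Put $P=\sqrt{ST}/\varepsilon$ and $R=\min\{T,D/\varepsilon,(DP^2)^{1/3},P\}$. Take $w=\max\{1,R/D\}$, which is at most $\min\{T/D,1/\varepsilon\}$. Then $D\tau(w)=Dw\ge R$ and $\Pi(w)\ge P/\sqrt w\ge R$. Theorem 5.1 gives the first claim.

Now let $\delta=0$. The choice $w=\min\{T/D,1/\varepsilon\}$ gives $\Omega(\min\{T,D/\varepsilon\})$. The remaining term $(D^2T/\varepsilon)^{1/3}$ exceeds $D/\varepsilon$ only if $D<\varepsilon^2T$. In that case $w=(T/(D\varepsilon))^{2/3}$ lies in $[1,T/D]$, and
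$$D\tau(w)\ge D\sqrt w=\Pi(w)=(D^2T/\varepsilon)^{1/3}.\qquad∎$$

When $w\le1/\varepsilon$, the proof of Theorem 5.1 does not need Pinsker's inequality, and the uniform signs can be replaced by zeros. So the bound $\Omega(R_{\rm apx})$ holds even if every change of distribution counts as a shift.

**Corollary 5.4 (Adaptive adversaries).** If $N\ge(T/S)^2$ and $\delta\le(S/T)^2$, the minimax expected dynamic regret of $(\varepsilon,\delta)$-private algorithms against adaptive adversaries is
$$\Theta\Big(\min\Big\{T,\ \frac{\sqrt{ST\log(e/\delta)}\,\log N}\varepsilon\Big\}\Big).$$

*Proof.* Here $\lambda$ and $\log(NT/S)$ are both $\Theta(\log N)$. Apply Theorems 4.1 and 5.1 with $D=T$ and $w=1$. For $T<4$, use (1). ∎

Theorem 5.2 of [ARS25] states an adaptive upper bound with $\delta=0$. Its algorithm adds Laplace noise of scale $1/\varepsilon$ to each coordinate, whereas a loss vector has $\ell_1$-sensitivity $N$. For large $N$ the statement cannot hold, by Corollary 5.4 or already by the linear lower bound for pure privacy in [AFKT23]. Corollary 5.4 gives the correct form of that result.

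## 6 Discussion

We determined the private dynamic regret for shifting stochastic adversaries and, when there are many experts, for every number of adaptive shifts. Three questions remain.

**Logarithmic factors.** Our bounds match up to constants at $D=S$ under pure privacy, and at $D=T$ for large $N$. In between, they match only up to logarithmic factors.

**Few experts.** The upper bounds hold for every $N$, but Corollary 5.3 assumes $N\ge T/S$. We do not determine the dependence on $D$ for smaller $N$.

**Oblivious losses between reactions.** Our adversary keeps the mean fixed between reactions, and we do not address the oblivious model of [ARS25]. A common extension would let the adversary commit to an arbitrary new loss sequence at each of $D$ adaptively chosen times.
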